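# The minimal size of a multi-layered perceptron that sorts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-layered perceptrons, with hard-limiting units and connections between successive layers only, that compute the permutation matrix sorting $n$ arbitrary real numbers. Zwietering, Aarts and Wessels constructed such a perceptron with hidden layers of sizes $\binom n2$ and $n^2$. Keeping three layers, we reduce the second hidden layer to $\frac12n^2+O(n^{17/9}\log^2n)$ units. With four layers, $\binom n2+O(n^{17/9}\log^2n)$ hidden units suffice in total. Finally, we prove that the minimal number of hidden units, over all numbers of layers and all real weights, is $\binom n2+n^{3/2+o(1)}$.

**Key words:** minimal multi-layered perceptrons, threshold circuits, sorting, lower bounds

## 1 Introduction

The search for a smallest perceptron that sorts was taken up by Zwietering, Aarts & Wessels [19]. Their main result (Theorem 4 there) is a three-layered perceptron modelled on the enumerative algorithm of Preparata [16]. It has $\binom n2$ units in the first hidden layer, $n^2$ in the second, and $n^2$ outputs. The same authors showed that three layers are necessary [20], and they report in [19] that the first layer cannot be reduced. This leaves the remaining hidden units, for which we know of no bound below $(1-o(1))n^2$ in this model.

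We reduce these units in three steps. In the original three-layered architecture their number can be asymptotically halved. With one more layer it drops to $O(n^{17/9}\log^2n)$, so that the size of the network is asymptotically minimal. With a constant number of layers depending on $\varepsilon$ it drops to $O(n^{3/2+\varepsilon})$, and with $O(\log n)$ layers to $O(n^{3/2}\log^6n)$. We then show that the exponent $3/2$ cannot be lowered by any choice of depth or weights. This lower bound relies on the absence of connections that skip a layer, which is part of the model of [19].

Section 2 fixes the model and writes the ranks in terms of sums with much cancellation. Section 3.1 treats three and four layers, Section 3.2 treats deeper networks, and Section 3.3 contains the lower bound. Section 4 relates our methods to earlier work, and Section 5 lists what remains open.

## 2 Reformulation and first results

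Throughout, $n$ is sufficiently large, $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ is the indicator of a statement. Let $\Theta(\lambda)=\mathbf 1[\lambda\ge0]$. An *$L$-layered perceptron* is a composition $g^{(L)}\circ\dots\circ g^{(1)}$, where each $g^{(l)}$ is a real affine map followed by $\Theta$ in every coordinate. Layer $l$ has $h_l$ units, and the layers $1,\dots,L-1$ are *hidden*.

For $x\in\mathbb R^n$ write $k\preceq j$ if $x_k<x_j$, or if $x_k=x_j$ and $k\le j$. The *rank* of $j$ is $\Lambda_j=|\{k: k\preceq j\}|$. As in [19], a perceptron *sorts* if for every $x\in\mathbb R^n$ its $n^2$ outputs are $y_{ij}=\mathbf 1[\Lambda_j=i]$.

In all our constructions the first layer consists of the $\binom n2$ *comparators* $\Theta(x_l-x_k)$, $k<l$. Every $\mathbf 1[k\preceq j]$ is an affine function of these. We also use that one unit can copy a unit of the previous layer, or compute a conjunction of 0–1-valued affine functions of that layer.

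The first lemma is known [19, 20]; we include the short proof.

**Lemma 1** *A perceptron that sorts has at least three layers. For each $k<l$ its first layer contains a unit with bounding hyperplane $x_k=x_l$.*

**Proof**
If there is no such unit, choose a point with $x_k=x_l$ on none of the bounding hyperplanes. The output is constant near this point, but the order of $k$ and $l$ is not.

Now suppose two layers suffice; one layer can be extended to two by copying. Write $y_{21}=\Theta(F)$, with $F$ affine in the first layer, and let $p=(0,0,0,1,\dots,1)$. For small $u$ parallel to no bounding hyperplane, $F(p+u)+F(p-u)$ does not depend on $u$. However, both terms are non-negative if $u_2<u_1<u_3$, and both are negative if $u_1<u_2<u_3$. □

Let $\kappa=\lfloor\log_2n\rfloor+1$ and $\rho=2\kappa n$. Identify $[n]$ with distinct non-zero elements of the field with $2^\kappa$ elements, and write field elements as bit vectors in a fixed basis. Below, $j\cdot k$ is the product in this field.

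**Definition 1** *For $1\le s\le\kappa$ let $\beta_s(y)=(2y_s-1)\,\mathbf 1[y_1=\dots=y_{s-1}=0]$ and*
$$S^{(s)}_j=\sum_{k\preceq j}\beta_s(j\cdot k).$$
*For $0\le m\le\kappa$, let $R^{(m)}_j$ be the number of $k\preceq j$ for which the first $m$ bits of $j\cdot k$ vanish.*

These are integer-valued affine functions of the comparators, of absolute value at most $n$. Moreover, $R_j^{(m)}$ involves at most $2^{\kappa-m}$ comparators, and $R_j^{(\kappa)}=0$.

**Lemma 2** *For all inputs, all $m$ and all $s$:*

(i) $\Lambda_j=\sum_{t=1}^m2^{t-1}S_j^{(t)}+2^mR_j^{(m)}$.

(ii) $\sum_j(S_j^{(s)})^2\le\rho^2$.

**Proof**
(i) It suffices to check that $\sum_{t\le m}2^{t-1}\beta_t(y)+2^m\mathbf 1[y_1=\dots=y_m=0]=1$. If the first 1 of $y$ is in position $t\le m$, the left side is $2^{t-1}-(2^{t-1}-1)$. Otherwise it is $2^m-(2^m-1)$.

(ii) The function $-\beta_s$ is the average of the non-trivial characters $\chi(y)=(-1)^{y_s+\sum_{t\in A}y_t}$ over $A\subseteq[s-1]$. Each matrix $(\chi(j\cdot k))$, indexed by the whole field, has orthogonal columns of length $2^{\kappa/2}$. Hence $G=(\beta_s(j\cdot k))_{j,k\in[n]}$ has operator norm at most $\sqrt{2n}$.

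For each dyadic interval $I=(a2^t,(a+1)2^t]$ contained in $(0,n]$, let $v_I$ be the indicator vector of $\{k:\Lambda_k\in I\}$. Every interval $(0,\Lambda_j]$ is a disjoint union of at most $\kappa$ dyadic intervals. So, as in the Rademacher–Menshov inequality,
$$\sum_j(S^{(s)}_j)^2\le\kappa\sum_I\|Gv_I\|^2\le 2\kappa n\sum_I|I|\le2\kappa^2n^2. \qquad □$$

Thus most of the sums $S_j^{(s)}$ are not much larger than $\sqrt n$, and few units are needed to record them. The difficulty is that the exceptional indices depend on the input.

## 3 Main Results

In Sections 3.1 and 3.2, $S$ stands for one of the vectors $S^{(s)}$, and $Y_J=\sum_{k\in J}S_k$ for $J\subseteq[n]$. The exceptional entries of $S$ are recovered from sums $Y_J$ that are shared by many indices.

### 3.1 Reducing The Second Hidden Layer

We first show that a second layer of subquadratic size can make all ranks available, up to a small error, as affine functions of its units.

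**Lemma 3** *Let $X$ be an integer-valued affine function of the comparators, and let $T\ge1$ be an integer. There is an affine function $\hat X$ of at most $4T$ second-layer units with $|X-\hat X|\le X^2/T^2$.*

**Proof**
Obtain $\hat X$ by rounding $X$ towards zero to the set consisting of $0$ and the numbers $\pm a$ and $\pm\lceil T^2/a\rceil$, $a\in[T]$. This is a step function of $X$ with at most $4T$ steps, and each step costs one unit. There is no error if $|X|\le T$.

By symmetry, assume $X>T$. Put $y=T^2/X$ and $a=\lceil y\rceil\le T$. Then $\lceil T^2/a\rceil\le X$, and therefore
$$0\le X-\hat X\le \frac{T^2}y-\frac{T^2}{y+1}\le\frac{T^2}{y^2}=\frac{X^2}{T^2}. \qquad □$$

**Lemma 4** *There are $O(n^{17/9}\log^2n)$ second-layer units, and affine functions $\tilde\Lambda_1,\dots,\tilde\Lambda_n$ of them, such that $|\tilde\Lambda_j-\Lambda_j|\le\frac14$ for all $j$ and all inputs.*

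**Proof**
Let $0<\delta\le1$. We first approximate all entries of $S$ to within $\delta$.

Take a prime $p\in[n^{1/3},2n^{1/3}]$ and assign to the indices $j\in[n]$ distinct polynomials $f_j$ of degree at most 2 over $\mathbb F_p$. Consider the $p^2$ blocks $\{j:f_j(a)=b\}$, for $a,b\in\mathbb F_p$. A block has at most $p^2$ elements, an index lies in exactly $p$ blocks, and two indices share at most two blocks.

Apply Lemma 3 to each $S_j$ with $T_1=\lceil2\rho/\sqrt{p\delta}\,\rceil$, and to each block sum $Y_J$ with $T_2=\lceil3\rho\sqrt{p/\delta}\,\rceil$. This takes $4nT_1+4p^2T_2=O(\rho\,\delta^{-1/2}n^{5/6})$ units. Define
$$\tilde S_j=\hat S_j+\frac1p\sum_{J\ni j}\Big(\hat Y_J-\sum_{k\in J}\hat S_k\Big).$$
Then
$$\tilde S_j-S_j=\frac1p\sum_{J\ni j}(\hat Y_J-Y_J)+\frac1p\sum_{J\ni j}\ \sum_{k\in J\setminus\{j\}}(S_k-\hat S_k).\tag{1}$$
By Lemmas 2 and 3, the second term has absolute value at most $2\rho^2/(pT_1^2)\le\delta/2$. For the first term, the Cauchy–Schwarz inequality gives
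$$\sum_{J\ni j}Y_J^2\le\sum_{J\ni j}\Big(2S_j^2+2p^2\sum_{k\in J\setminus\{j\}}S_k^2\Big)\le4p^2\rho^2.$$
Its absolute value is therefore at most $4p\rho^2/T_2^2\le\delta/2$.

Now take $m=\lfloor\frac19\log_2n\rfloor$ and $\delta=2^{-m-2}$, and apply this construction to $S^{(1)},\dots,S^{(m)}$. Also copy the comparators that occur in the $R_j^{(m)}$. Substitution in Lemma 2(i) gives $\tilde\Lambda_j$, with error at most $2^m\delta=\frac14$. The number of units is
$$O(m\rho\,2^{m/2}n^{5/6})+n2^{\kappa-m}=O(n^{17/9}\log^2n). \qquad □$$

**Theorem 1** *There are explicit perceptrons that sort, with $h_1=\binom n2$ and*

(i) *three layers, with $h_2\le\frac12n^2+O(n^{17/9}\log^2n)$;*

(ii) *four layers, with $h_2=O(n^{17/9}\log^2n)$ and $h_3=O(n^{3/2})$.*

**Proof**
In both cases the second layer contains the units of Lemma 4.

(i) Add the units $v_{aj}=\mathbf 1[\Lambda_j\ge2a+1]$ for $1\le a\le(n-1)/2$. For other $a$ this expression is a constant. With $a=\lceil i/2\rceil$, set
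$$y_{ij}=\Theta\Big((-1)^i\big(\tilde\Lambda_j-2a+\tfrac12\big)-2n(1-v_{a-1,j}+v_{aj})\Big).$$
If $\Lambda_j\notin\{2a-1,2a\}$, the last term makes the argument negative. Otherwise the last term vanishes, and the first is positive if $\Lambda_j=i$ and negative if not.

(ii) Let $q=\lceil\sqrt n\,\rceil$ and write $\Lambda_j=qA_j+A'_j$ with $0\le A'_j<q$. Add to the second layer the units $\mathbf 1[\Lambda_j\ge qa]$, $a\in[q]$, whose sum is $A_j$. The third layer copies these and contains the units
$$\Theta\big(\tilde\Lambda_j-qA_j-b+\tfrac12\big)=\mathbf 1[A'_j\ge b],\qquad 1\le b<q.$$
The indicators of $A_j=a$ and $A_j'=b$ are affine in the third layer. For $i=qa+b$ with $0\le b<q$, the output $y_{ij}$ is their conjunction. □

### 3.2 Using More Layers

With more layers we can recover $S$ exactly, in stages that each reduce the number of unknown entries by a fixed factor.

**Lemma 5** *For integers $B,D\ge1$ there are $D$ partitions of $[n]$, each with at most $DB$ blocks, with the following property. For every $W\subseteq[n]$ with $|W|\le B$, there are at most $2\kappa|W|$ pairs $(j,i)\in W\times[D]$ for which the block of $j$ in partition $i$ contains another element of $W$.*

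**Proof**
In each partition, give all indices independent uniform labels from $[DB]$. Fix $W$ with $|W|=t \ge 1$ and reveal its $Dt$ labels one by one. Call a label a *repeat* if it was revealed before in the same partition. This has conditional probability at most $1/D$. The probability of at least $\kappa t$ repeats is therefore at most
$$\binom{Dt}{\kappa t}D^{-\kappa t}\le(3/\kappa)^{\kappa t}\le n^{-2t}.$$
The sum of these bounds over all $W$ is less than 1. Finally, a block with $c\ge2$ elements of $W$ accounts for $c-1\ge c/2$ repeats. □

**Theorem 2** *For every integer $r\ge1$ there is a perceptron that sorts, with at most $4r+5$ layers, $h_1=\binom n2$, and $O(r^2n^{3/2+2/r}\log^4n)$ further hidden units. For $r=\kappa$ this number is $O(n^{3/2}\log^6n)$.*

**Proof**
Let $K=\lfloor n^{1/r}\rfloor+1$ and $D=(2\kappa+1)K$. Stage $t=0,\dots,r-1$ uses the partitions of Lemma 5 for $B=\lfloor n/K^t\rfloor$, and is omitted if $B=0$. The $\kappa$ vectors $S^{(s)}$ are treated in parallel.

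*The second layer.* For each non-empty block $J$ of a stage, put $T_J=\rho\sqrt{D|J|/B}$, and say that $J$ *overflows* if $|Y_J|>T_J$. Include the units $\mathbf 1[Y_J\ge c]$ for all integers $c$ with $|c|\le T_J+1$. The indicator of overflow is affine in these units. So is the clipped value $\bar Y_J$, which equals $Y_J$ when there is no overflow.

By the Cauchy–Schwarz inequality, one partition requires at most $\sum_J(2T_J+3)\le2\rho D\sqrt n+3n$ units. Summing over partitions, stages and vectors gives
$$h_2=O(\kappa rD^2\rho\sqrt n)=O(rK^2n^{3/2}\log^4n).\tag{2}$$
An overflowing block has $\sum_{k\in J}S_k^2>\rho^2D/B$. By Lemma 2(ii), at most $B/D$ blocks per partition overflow, hence at most $B$ in the whole stage.

*One stage.* Let $W$ be the set of indices whose entries are still unknown; initially $W=[n]$. Assume $|W|\le B$. Call a block $J$ *usable for $j$* if $J\cap W=\{j\}$ and $J$ does not overflow. Such a block determines $S_j$.

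By Lemma 5, at most $2\kappa B$ pairs $(j,i) \in W\times[D]$ fail because the block contains a second element of $W$. At most $B$ further pairs fail because of overflow. An index stays unknown only if all its $D$ pairs fail. So at most $(2\kappa+1)B/D=B/K$ indices stay unknown, as the next stage requires. Since $K^r>n$, none is left at the end.

*Implementation.* Every hidden unit outside the first layer is copied to all later hidden layers. We maintain $u_j=\mathbf 1[j\in W]$ and $Z_j=(1-u_j)S_j$ as affine functions of the existing units; initially they are constants.

A stage takes four layers. The first computes, by conjunctions, which blocks are usable for each $j$. The second computes units $b_{jJ}$ indicating that $J$ is the first usable block for $j$. If $b_{jJ}=1$, then $X_{jJ}=\bar Y_J-\sum_{k\in J}Z_k$ equals $S_j$, an integer in $[-n,n]$.

The other two layers make the product $bX=b_{jJ}X_{jJ}$ affine. Let $q=\lceil\sqrt{2n+1}\,\rceil$, and define
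$$A=\sum_{a=1}^{q-1}\mathbf 1[b=1,\ X+n\ge qa],\qquad A'=\sum_{a=1}^{q-1}\mathbf 1[b=1,\ X+n-qA\ge a].$$
Each summand is one unit, with a large weight on $b$, and $bX=qA+A'-nb$. We now add $\sum_Jb_{jJ}X_{jJ}$ to $Z_j$ and subtract $\sum_Jb_{jJ}$ from $u_j$. Apart from copies, the stage uses $O(Dn^{3/2})$ units per vector.

After the last stage every $\Lambda_j$ is affine in the existing units, by Lemma 2(i) with $m=\kappa$. Two more hidden layers and the output layer complete the network as in Theorem 1(ii). There are at most $4r+3$ hidden layers after the first, and each satisfies the bound (2). □

### 3.3 A Lower Bound

The second layer has to distinguish all orders of the input. We show that a unit of this layer rarely reacts when many adjacent elements are swapped, although these swaps carry much information. The next definition describes the argument of such a unit on suitable inputs, allowing for first-layer units other than comparators.

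**Definition 2** *Let $|V|=N$ and $d\ge2$. Let $\mathcal F$ be a family of non-empty subsets of $V$ of size at most $d$, containing all singletons and pairs. A* top function *of order $d$ is a function of the linear orders $\sigma$ of $V$ of the form*
$$P(\sigma)=\sum_{A\in\mathcal F}g_A(\max\nolimits_\sigma A),\qquad g_A:A\to\mathbb R.$$
*A pair is* tied *if it lies in a larger member of $\mathcal F$, and* free *otherwise. Put $a_{kl}=g_{\{k,l\}}(l)-g_{\{k,l\}}(k)$ if $\{k,l\}$ is free, and $a_{kl}=0$ if it is tied. The* weight *of $e=\{k,l\}$ is $a_e=|a_{kl}|$.*

In this section $\sigma$ is uniformly random, and implied constants may depend on $d$. We write $\langle y\rangle$ for the distance from $y$ to the nearest integer, and $\omega(y)=\exp(2\pi iy)$. Note that $\sin^2\pi y\ge4\langle y\rangle^2$. We use three standard inequalities.

- *Bonami* (see [14, Chapter 9]). A polynomial $\psi$ of degree at most $d$ in independent uniform bits satisfies $\mathbb E\psi^4\le9^d(\mathbb E\psi^2)^2$.
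- *Esseen* [7]. Every real random variable $X$ satisfies $\Pr(|X|\le1)=O\big(\int_0^1|\mathbb E\,\omega(\xi X)|\,d\xi\big)$.
- *Janson* [8]. Let $U$ contain each element of $V$ independently, and let $X=\sum_ec_e\mathbf 1[e\subseteq U]$, with $c_e\ge0$, have mean $\mu$. Then $\Pr(X<\mu/2)\le\exp(-\mu^2/8\Gamma)$, where $\Gamma=\sum_{e\cap e'\ne\emptyset}c_ec_{e'}\Pr(e\cup e'\subseteq U)$, summed over ordered pairs. (The weights are obtained from the unweighted statement by repeating sets, scaling and taking a limit.)

**Lemma 6** *Let $\eta_d=3^{-d}/20$. Let $\varphi:\{0,1\}^m\to\mathbb R$ have degree at most $d \ge 0$, and suppose $\eta=(\mathbb E\langle\varphi\rangle^2)^{1/2}\le\eta_d$. Then there is a $\psi$ of degree at most $d$ such that $\varphi-\psi$ is integer-valued and $\|\psi\|_2=(\mathbb E\psi^2)^{1/2}\le2\eta$.*

**Proof**
We use induction on $m$; constant functions are trivial. Write $\varphi=\varphi_0+z_m\varphi_1$. After replacing $z_m$ by $1-z_m$ if necessary, $\|\langle\varphi_0\rangle\|_2\le\eta$. By the triangle inequality, $\|\langle\varphi_1\rangle\|_2\le2\eta\le\eta_{d-1}$, and $\varphi_1$ has degree at most $d-1$.

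Induction gives $\psi_0$ and $\psi_1$ of norms at most $2\eta$ and $4\eta$. Then $\psi=\psi_0+z_m\psi_1$ differs from $\varphi$ by integers and has norm at most $6\eta$. Pointwise we have $\psi^2\le\langle\psi\rangle^2+4\psi^4$. Bonami's inequality now yields
$$\mathbb E\psi^2\le\eta^2+4\cdot9^d(6\eta_d)^2\,\mathbb E\psi^2=\eta^2+0.36\,\mathbb E\psi^2,$$
so $\|\psi\|_2\le2\eta$. □

**Lemma 7** *For a top function $P$ of order $d$, let $\phi=|\mathbb E\,\omega(P)|$, $\Psi=\sum_e\langle a_e\rangle^2$ and $\Psi_j=\sum_{e\ni j}\langle a_e\rangle^2$. Then:*

(i) $\phi^2\le1/\Psi_j$ *for every $j$.*

(ii) *If $\Psi\ge1$, then $\phi\le1-\eta_d^2$.*

(iii) $\phi=O\big((1+\Psi)^{-1/2}\log^{3/2}N\big)$.

**Proof**
Generate $\sigma$ by ordering independent uniform variables $U_k\in[0,1]$.

(i) Let $P'$ be the value of $P$ after $U_j$ is replaced by an independent copy $U_j'$. By the Cauchy–Schwarz inequality, $\phi^2\le\mathbb E\,\omega(P-P')$. Terms with $j\notin A$ cancel in $P-P'$. If $\{j,k\}$ is free, then $U_k$ occurs in only one remaining term. That term is $\pm a_{jk}$ if $U_k$ lies between $U_j$ and $U_j'$, and is zero otherwise.

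Put $u=|U_j-U'_j|$, and integrate out these $U_k$ first. This gives a product of modulus
$$\prod_k\big(1-4u(1-u)\sin^2\pi a_{jk}\big)^{1/2}\le\exp(-8u(1-u)\Psi_j).$$
The density of $u$ is at most 2, so $\phi^2\le4\int_0^\infty\exp(-4u\Psi_j)\,du=1/\Psi_j$.

(ii) Generate each $U_k$ by drawing two independent candidates and choosing between them with a uniform bit $z_k$. Given the candidates, $P$ is a polynomial of degree at most $d$ in $z$.

Call a free pair $\{k,l\}$ *alternating* if its four candidates occur in the pattern $klkl$ or $lklk$. This has probability $\frac13$. For such a pair, the mixed difference $\partial_k\partial_lP$ in $z_k$ and $z_l$ is identically $\pm a_{kl}$. The sum of $\langle a_e\rangle^2$ over alternating pairs lies in $[0,\Psi]$ and has mean $\Psi/3$. It is therefore at least $\Psi/6\ge\frac16$ with probability at least $\frac15$.

Fix candidates for which this happens, and suppose $|\mathbb E_z\omega(P)|>1-8\eta_d^2$. Choose a constant $\theta$ that makes $\mathbb E_z\omega(P-\theta)$ real and positive. Since $1-\cos2\pi y\ge8\langle y\rangle^2$, Lemma 6 applies to $P-\theta$ and gives $\psi$ with $\|\psi\|_2\le2\eta_d$. For alternating pairs we have $|\partial_k\partial_l\psi|\ge\langle a_{kl}\rangle$. By Parseval's identity,
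$$\tfrac16\le\sum_{\{k,l\}}\mathbb E(\partial_k\partial_l\psi)^2\le16\tbinom d2\|\psi\|_2^2\le32d^2\eta_d^2,$$
which is false. Hence $\phi\le1-\frac85\eta_d^2$.

(iii) Let $q=\lceil\eta_d^{-2}\ln N\rceil$ and $\lambda=32q^2\ln N$. The claim is trivial if $\Psi<\lambda$. It follows from (i) if some $\Psi_j\ge\Psi/\lambda$. Assume that neither holds.

Divide $[0,1]$ into $q$ equal intervals, and let $V_c$ be the set of $k$ with $U_k$ in interval $c$. The sum $X_c=\sum_{e\subseteq V_c}\langle a_e\rangle^2$ has mean $\mu=\Psi/q^2\ge2$. In Janson's inequality,
$$\Gamma\le q^{-2}\sum_j\Psi_j^2\le\frac{2\Psi^2}{q^2\lambda},$$
so $\Pr(X_c<1)\le N^{-2}$.

Given the sets $V_c$, their internal orders are independent and uniform. Assign each $A\in\mathcal F$ to the highest $V_c$ that it meets, and replace it by $A\cap V_c$. This writes $P$ as a sum of independent top functions, one on each $V_c$. Free pairs inside $V_c$ stay free and keep their weights. By (ii),
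$$\phi\le(1-\eta_d^2)^q+qN^{-2}=O(1/N).$$
This suffices, because $1+\Psi\le N^2$. □

**Lemma 8** *For $s>0$ let $\nu(s)=\sum_e\min(1,a_e^2/s^2)$. If $\nu(s)>0$, then*
$$\Pr(|P|\le s)=O\big(\nu(s)^{-1/2}\log^{5/2}N\big).$$

**Proof**
By scaling assume $s=1$. Put $b_e=\min(1,a_e^2)$ and $\nu=\nu(1)\le N^2$. Apply Lemma 7(iii) to $\xi P$. By the convexity of $(1+y)^{-1/2}$,
$$|\mathbb E\,\omega(\xi P)|\le O(\log^{3/2}N)\sum_{e:\,b_e>0}\frac{b_e}\nu\Big(1+\nu\frac{\langle\xi a_e\rangle^2}{b_e}\Big)^{-1/2}.$$
The set of $\xi\in[0,1]$ with $\langle\xi a_e\rangle\le t\sqrt{b_e}$ has measure at most $4t$, both for $a_e<1$ and for $a_e\ge1$. So the integral of the last factor over $[0,1]$ is at most
$$4\int_0^{1/4}(1+\nu t^2)^{-1/2}dt=O(\nu^{-1/2}\log N).$$
Esseen's inequality completes the proof. □

**Definition 3** *Let $M(\sigma)$ be the set of free pairs that occupy positions $2i-1$ and $2i$ of $\sigma$ for some $i\le N/4$. Obtain $\sigma'$ from $\sigma$ by swapping each pair of $M(\sigma)$ independently with probability $\frac12$.*

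**Lemma 9** *If every element of $V$ lies in at most $\Delta$ tied pairs, then*
$$\Pr\big(\Theta(P(\sigma))\ne\Theta(P(\sigma'))\big)=O\big(N^{-1/2}\log^{7/2}N+\Delta/N\big).$$

**Proof**
Swapping an adjacent free pair $e$ changes only the term of $e$, and so changes $P$ by $\pm a_e$. List all pairs as $e_1,e_2,\dots$ by non-increasing weight. Call the first $N$ *large* and the others *small*. We perform the swaps of the small pairs first, and then those of the large pairs one by one. Every intermediate order is uniformly distributed.

*Small pairs.* Define $s\ge0$ by
$$s^2=\max\Big(a_{e_N}^2,\ \frac1N\sum_{e\text{ small}}a_e^2\Big).$$
If $s=0$, the small pairs have no effect. Otherwise $\nu(s)\ge N$, whichever term attains the maximum.

Let $Y$ be the change in $P$ caused by the small pairs. Given $M(\sigma)$, it is a sum of independent terms, equal to $a_e$ or $-a_e$ with probability $\frac14$ each and to zero otherwise. Any $t$ given pairs all lie in $M(\sigma)$ with probability at most $(N/2)^t/(N/2)^{2t}=(2/N)^t$. Since $\frac12(1+\cosh y)\le1+y^2$ for $|y|\le1$, we obtain
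$$\mathbb E\exp(\pm Y/s)\le\mathbb E\prod_{e\in M(\sigma)\text{ small}}\Big(1+\frac{a_e^2}{s^2}\Big)\le\prod_{e\text{ small}}\Big(1+\frac{2a_e^2}{Ns^2}\Big)\le\exp(2).$$
Hence $\Pr(|Y|>s\ln N)=O(1/N)$. A change of $\Theta(P)$ requires $|P(\sigma)|\le|Y|$. As $\nu(s\ln N)\ge N/\ln^2N$, Lemma 8 bounds its probability by $O(N^{-1/2}\log^{7/2}N)$.

*Large pairs.* Let $e_t=\{k,l\}$ have weight $\alpha>0$. Swapping it changes $\Theta(P)$ only if $k$ and $l$ are adjacent and $|P|\le\alpha$. Each of the two ways of being adjacent has probability $1/N$.

Condition on one of them, and merge $k$ and $l$ into a single element $*$. Then $P$ becomes a top function of a uniform order on $N-1$ elements. Free pairs disjoint from $e_t$ stay free and keep their weights. If $\{k,m\}$ and $\{l,m\}$ are both free, then $\{*,m\}$ is free with weight $|a_{km}+a_{lm}|$.

Let $T\ge4\Delta+10$ be a power of two. Call such an index $t\in[T,2T)$ *exceptional* if fewer than $T/10$ of the pairs just described have weight at least $\alpha/2$. We claim that $[T,2T)$ contains at most one exceptional index.

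Suppose $t$ is exceptional. The pairs $e_1,\dots,e_T$ have weight at least $\alpha$, and fewer than $0.1T$ of them are disjoint from $e_t$. So for one element of $e_t$, say $k$, there are at least $0.45T-\frac12$ elements $m\notin e_t$ with $|a_{km}|\ge\alpha$. Discard those for which $\{l,m\}$ is tied, and then those with $|a_{km}+a_{lm}|\ge\alpha/2$. At least
$$0.35T-\Delta-\tfrac12\ge0.1T+2$$
elements $m$ remain, and each satisfies $|a_{km}|\ge\alpha/2$ and $|a_{lm}|\ge\alpha/2$.

Now let $t<t'<2T$. One of $k,l$ is not in $e_{t'}$. That element lies in at least $0.1T$ pairs that are disjoint from $e_{t'}$ and have weight at least $\alpha/2\ge a_{e_{t'}}/2$. So $t'$ is not exceptional, which proves the claim.

For a non-exceptional index the merged function has $\nu(\alpha)\ge T/40\ge t/80$. Only $O(\Delta+\log N)$ indices are exceptional or too small to lie in one of these ranges. By Lemma 8 the large pairs contribute at most
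$$\frac2N\Big(O(\Delta+\log N)+\sum_{t\le N}O(t^{-1/2}\log^{5/2}N)\Big),$$
which is within the stated bound. □

**Theorem 3** *Consider a perceptron that sorts, with any number of layers and arbitrary real weights.*

(i) *For every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$: if $h_1\le\binom n2+n^{3/2}$, then $h_2\ge n^{3/2-\varepsilon}$.*

(ii) *If $h_1=\binom n2$, then $h_2=\Omega(n^{3/2}/\log^{9/2}n)$.*

**Proof**
Set aside the $\binom n2$ first-layer units given by Lemma 1, and call the others *extra*. The *support* of a unit is the set of inputs on which it has non-zero weight.

For (i), fix $0<\delta<\min(\frac18,\frac\varepsilon4)$, and put $d=\lceil4/\delta\rceil$ and $N=\lfloor n^{1-\delta}\rfloor$. A random $2N$-subset of $[n]$ contains a given set of more than $d$ elements with probability at most $(2n^{-\delta})^d\le n^{-2}$. So some $2N$-subset contains no support of size greater than $d$.

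The extra supports inside this subset cover at most $\frac12d^2n^{3/2}$ pairs. We can therefore choose $N$ of its elements, forming a set $V$, that each lie in at most $\Delta=d^2n^{3/2}/N$ of these pairs. For (ii), take instead $V=[n]$, $N=n$, $d=2$ and $\Delta=0$.

Extend each order $\sigma$ of $V$ to $[n]$ by placing the other indices above $V$ in a fixed order. Give the index in position $i$ the input value $Q^i$. If $Q$ is large enough, a first-layer unit with non-empty support outputs 1 exactly when its weight on the largest input in its support is positive. In particular, it is constant unless its support lies in $V$.

Let $\mathcal F$ consist of the singletons and pairs of $V$ and the non-empty supports contained in $V$. Every second-layer unit then has the form $v=\Theta(P(\sigma))$, for a top function $P$ with this same family $\mathcal F$. Put $v'=\Theta(P(\sigma'))$. By Lemma 9, $\Pr(v\ne v')\le\gamma$, where $\gamma=O(n^{-1/2+2\delta})$ in case (i) and $\gamma=O(n^{-1/2}\log^{7/2}n)$ in case (ii).

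Let $\mathcal C$ be the class of orders obtained from $\sigma$ by swapping pairs of $M(\sigma)$. These classes partition the orders of $V$. Given $\mathcal C$, the orders $\sigma$ and $\sigma'$ are independent and uniform on $\mathcal C$. Writing $H$ for entropy in bits, we have
$$H(\sigma\mid\mathcal C)=\mathbb E|M(\sigma)|\ge\lfloor N/4\rfloor\Big(1-\frac\Delta{N-1}\Big)\ge\frac N5.$$
On the other hand, every second-layer unit satisfies
$$H(v\mid\mathcal C)=H(v\mid\mathcal C,v')\le H(v\oplus v')=O(\gamma\log(1/\gamma)).$$
The second layer determines the output of the network, and hence $\sigma$. By subadditivity of entropy, $N/5\le h_2\cdot O(\gamma\log(1/\gamma))$. This gives $h_2=\Omega(n^{3/2-3\delta}/\log n)$ in case (i), and the stated bound in case (ii). □

**Corollary 1** *The minimal number of hidden units of a perceptron that sorts $n$ real numbers, over all numbers of layers, is*
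$$\binom n2+n^{3/2+o(1)}.$$

**Proof**
Theorem 2 gives the upper bound. By Lemma 1, $h_1\ge\binom n2$ and the second layer is hidden. The lower bound is immediate if $h_1>\binom n2+n^{3/2}$, and otherwise follows from Theorem 3(i). □

## 4 Discussion

Counting the outputs, the network of [19] has $(\frac52+o(1))n^2$ units. Theorem 1 lowers the constant to $2$ with three layers and to $\frac32$ with four. By Lemma 1, no perceptron that sorts has a smaller constant than $\frac32$.

The last step of each construction is classical. Saving every other threshold by means of a linear term is due to Minnick [13]. Splitting a count into two digits is the technique of Siu, Roychowdhury & Kailath [18]; see also Beame, Brisson & Ladner [1]. In those circuits a gate may read the original bits again. In a layered perceptron that would mean copying $\binom n2$ comparators, which cancels the saving. Lemmas 2–5 serve to avoid this copying.

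If connections may skip layers, the ranks can be found bit by bit with $O(n\log n)$ hidden units beyond the comparators, so Theorem 3 does not extend to that model. Sorting binary-coded integers by threshold circuits (Siu, Bruck, Kailath & Hofmeister [17]) and approximating order statistics by ReLU networks (Dutta, Safran & Valiant [6]) also concern different models.

The blocks in Lemma 4 are those of Kautz & Singleton [10], used for compressed sensing by DeVore [5]. The stages in Theorem 2 follow the peeling decoder of Luby et al. [12] and expander-based sparse recovery; see Berinde et al. [3]. Discarding saturated measurements is studied by Laska et al. [11].

Lemma 9 is an analogue, for orders, of the noise stability theorem of Peres [15]. Summing Littlewood–Offord bounds over sorted weights follows the restriction lemma of Kane & Williams [9]. The Fourier argument in Lemma 8 is Esseen's [7], and the decoupling in Lemma 7(i) is of the kind used by Costello, Tao & Vu [4]. For anti-concentration of linear statistics of random permutations, see Berger et al. [2].

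## 5 Concluding Remarks

We have determined the minimal number of hidden units of a layered perceptron that sorts, up to a factor $n^{o(1)}$ in the second-order term. If the first layer is minimal, the number of further hidden units is determined up to a polylogarithmic factor.

The results are asymptotic, and the networks improve on that of [19] only for very large $n$. The partitions used in Theorem 2 are shown to exist but are not given explicitly.

The minimum for exactly three layers remains open. With a minimal first layer, the smallest possible second hidden layer lies between $\Omega(n^{3/2}/\log^{9/2}n)$ and $(\frac12+o(1))n^2$. We also do not know whether a fixed number of layers can attain the exponent $3/2$.
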